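# The Price of Small Batches: A Tight Memory–Sample Trade-off for Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for compositional minimax optimization avoid large batches by carrying estimators between iterations, often including a full Jacobian matrix. We determine what this memory is worth. Let $\kappa$ be the dual condition number, and let a method keep $k$ vectors and a batch of $b$ inner samples. For affine inner maps in high dimension, the optimal number of inner samples for finding an $\epsilon$-stationary point is
$$\tilde\Theta\Big(\frac{\kappa^2}{\epsilon^2}+\frac{\kappa}{k\epsilon^3}\Big)$$
while $kb$ is below $\kappa/\epsilon^2$. Above that threshold it drops to $\tilde\Theta(\kappa^2/\epsilon^2)$. If the Jacobian noise is bounded only in spectral norm, extra memory is useless until it holds a constant fraction of the Jacobian. For nonlinear inner maps and small batches the trade-off remains tight, with $1/k$ replaced by $1/k+\nu^2$, where $\nu$ is the curvature of the noise. The upper bounds are attained by a new method, DEFlated Tracking (DEFT). The lower bounds hold for all randomized methods, even with unlimited computation and exact outer gradients.

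## 1 Introduction

Robust policy evaluation, risk-averse portfolio selection and deep AUC maximization all apply a worst-case loss to an expectation. They lead to the problem
$$\min_{x\in\mathcal X}\ \Phi(x):=\max_{y\in\mathcal Y} f(g(x),y),\qquad g(x)=\mathbb E_\xi[g(x;\xi)]\in\mathbb R^d. \tag{1}$$
Here $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^p$ are convex and compact, and $f$ is strongly concave in $y$. Throughout, $D$ is an upper bound on $n$, $d$ and $p$.

Liu et al. [1] asked whether (1) can be solved with optimal sample complexity and without large batches. Their method NSTORM draws one inner sample per iteration and has a stated complexity of $\tilde O(\kappa^3/\epsilon^3)$. In place of a batch it keeps running estimators, one of which is the whole $d\times n$ Jacobian. This is a serious cost. In their deep AUC experiment the Jacobian involves the Hessian of a network loss, and that term is dropped.

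Batch size cannot be studied apart from memory, since a method with unlimited memory can collect a large batch one sample at a time. The question of [1] therefore has a precise form: *how many samples are needed with batch size $b$ and memory for $k$ vectors?*

In this paper we answer that question for the inner samples $\xi$. For affine inner maps, which include the Bellman residual of linear policy evaluation, the answer is complete up to logarithmic factors.

| Norm bounding the Jacobian noise | Resources | Optimal number of inner samples |
|---|---|---|
| Frobenius | $kb\lesssim\kappa/\epsilon^2$ | $\kappa^2/\epsilon^2+\kappa/(k\epsilon^3)$ |
| Frobenius | $kb\gtrsim\kappa/\epsilon^2$ | $\kappa^2/\epsilon^2$ |
| Spectral | $k\lesssim D$ and $b\lesssim\kappa/\epsilon^2$ | $\kappa^2/\epsilon^2+\kappa/\epsilon^3$ |
| Spectral | $k\gtrsim D$ or $b\gtrsim\kappa/\epsilon^2$ | $\kappa^2/\epsilon^2$ |

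For small $\epsilon$, a method can thus have any two of optimal sample complexity, small batches and near-linear memory, but not all three. With small batches and near-linear memory, affine inner maps are as hard as arbitrary smooth ones. We also determine the optimal small-batch complexity for nonlinear inner maps.

## 2 Related Work

**Compositional optimization.** Tracking the inner value goes back to Wang et al. [2], and recursive variance reduction [3, 4] underlies the $\epsilon^{-3}$ rates. Problem (1) is studied in [1, 5, 6, 7]. Zhang and Gao [8] obtain $O(\kappa^{3/2}/\epsilon^3)$, counting noisy outer gradients as well. Zhang and Xiao [9] observed that inner values can require more accuracy than Jacobians. These are upper bounds, and none gives a trade-off with memory.

**Minimax lower bounds.** Building on the chain constructions of [10, 11], the papers [12, 13] prove an $\Omega(\kappa^{3/2}/\epsilon^3)$ bound for zero-respecting methods that use noisy gradients of a non-compositional objective. Memory plays no role there. Our affine instances can be solved with $\tilde O(\kappa^2/\epsilon^2)$ samples, so their extra difficulty is caused by memory alone.

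**Memory lower bounds.** Memory–sample trade-offs are known for learning parities [14] and for linear regression [15]. Memory–query trade-offs are known for nonsmooth convex optimization with exact oracles [16, 17]. These are the closest results in spirit, but they concern different problems. Our hard instance borrows the idea of forcing unpredictable lookups in a large random table from memory-bound and memory-hard functions [18, 19].

## 3 The Proposed Method

### 3.1 Design Challenge

We call $x\in\mathcal X$ *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla\Phi(x)+N_{\mathcal X}(x))\le\epsilon$, where $N_{\mathcal X}$ is the normal cone. At interior points this says $\|\nabla\Phi(x)\|\le\epsilon$.

**Definition 1.** An *$(M,b)$-method* has a state of $M$ bits and $b$ slots. Each slot holds one inner sample, meaning the entire function $g(\cdot;\xi)$. The method knows $\mathcal X$ and $\mathcal Y$, and has free access to a random seed and a step counter. In each step it makes one oracle call:

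- it draws a fresh inner sample into a slot of its choice, or
- it obtains the exact value and gradient of $f$ at a point of $\mathbb R^d\times\mathcal Y$.

The call and the final output are arbitrary measurable functions of the state, slots, seed and counter. The next state may also depend on the answer. We write $Q$ for the budget of calls and $N$ for the budget of inner samples. The method *solves* a class of problems if, on each of them, its output is $\epsilon$-stationary with probability at least $2/3$.

A recursive estimator pays for every move of the iterate, because it must multiply the unknown Jacobian by the displacement. The iterates can travel a distance of order $1/\epsilon$, which turns $\epsilon^{-2}$ into $\epsilon^{-3}$. A stored Jacobian makes these products free. The challenge is to gain a factor $k$ from only $k$ stored vectors, although the displacements are chosen adaptively and the noise has only two moments.

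### 3.2 DEFlated Tracking (DEFT)

We track the inner value and a Jacobian product together. For $\omega=(x,\lambda)$ with $x\in\mathcal X$ and $\|\lambda\|\le1$, put
$$G(\omega;\xi)=\big(\nabla g(x;\xi)^\top\lambda,\ g(x;\xi)\big),\qquad H(\xi)=\begin{pmatrix}0&\nabla g(0;\xi)^\top\\ \nabla g(0;\xi)&0\end{pmatrix}.$$
Let $G(\omega)$ and $H$ be their means. We keep an orthogonal projector $P$ and an accurate estimate $\hat HP$ of $HP$. With $h=\omega-\omega'$, we estimate $G(\omega)-G(\omega')$ by
$$\hat HPh+\frac1m\sum_{i=1}^m\big[G(\omega;\xi_i)-G(\omega';\xi_i)-H(\xi_i)Ph\big]. \tag{2}$$
The sum is accumulated one sample at a time.

In the basic version, $P$ projects onto the span of $\tilde O(k)$ products of noise matrices with random sign vectors. Lemma 2 shows that this reduces the linear part of the noise by about $\sqrt k$ in every remaining direction at once. The idea comes from randomized range finding and trace estimation [20, 21].

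The *tracker* answers queries $\omega_0,\omega_1,\dots$ to a tolerance $\tau$. It estimates $G(\omega_0)$ directly. For $i\ge1$, let $i^-$ be $i$ with its lowest binary one erased. Answer $i$ is answer $i^-$ plus an estimate of $G(\omega_i)-G(\omega_{i^-})$ built from (2). Binary trees were used for variance reduction in [22]. Appendix A specifies $m$, $P$ and $\hat H$.

Let $y^*(u)$ be the maximizer of $f(u,\cdot)$ over $\mathcal Y$. The letters $c$ and $C$ denote small and large absolute constants.

**Algorithm 1 (DEFT).**

The routine $\mathrm{Step}(x,\bar x)$ is as follows.

1. Query the tracker at $(x,\lambda/\sqrt\kappa)$ with the latest $\lambda$, initially $0$. Let $u$ be the second block of the answer.
2. Find $y$ with $\|y-y^*(u)\|\le\tau$ by projected gradient ascent. Set $\lambda=\nabla_uf(u,y)$.
3. Query the tracker at $(x,\lambda/\sqrt\kappa)$. Let $v$ be $\sqrt\kappa$ times the first block.
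4. Return $\Pi_{\mathcal X}\big(x-\frac{v+6(x-\bar x)}{8\kappa}\big)$.

The routine $\mathrm{Epoch}(x_0,\bar x)$ computes $x_i=\mathrm{Step}(x_{i-1},\bar x)$ for $i\le I=\lceil4\kappa\rceil$ and returns the mean of $x_1,\dots,x_I$.

*Phase 1.* Set $\delta_1=c\epsilon^2$ and $T=\lceil1/\delta_1\rceil$, and draw $t^*$ uniformly from $\{0,\dots,T-1\}$. Start a tracker with $\tau=\sqrt{\delta_1/\kappa}$. From $\bar x_0=0$, compute $\bar x_{t+1}=\mathrm{Epoch}(\bar x_t,\bar x_t)$ for $t<t^*$.

*Phase 2.* Start a new tracker with $P=0$ and $\tau=\sqrt{\delta_1}/\kappa$. Set $x=\bar x=\bar x_{t^*}$. Repeat $x\leftarrow\mathrm{Epoch}(x,\bar x)$ a total of $\lceil\log_2\kappa\rceil$ times, and output $\mathrm{Step}(x,\bar x)$.

### 3.3 Convergence Analysis of DEFT

We set all constants to one except $\kappa\ge2$ and $\nu\in[0,1]$. The sets $\mathcal X\ni0$ and $\mathcal Y$ lie in unit balls. For matrices, $\|\cdot\|$ is the spectral norm. The notation $\tilde O$ hides powers of $\log(\kappa D/\epsilon)$.

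**Assumption 1 (Outer function).** On $\mathbb R^d\times\mathcal Y$, the gradient $\nabla f$ is $1$-Lipschitz, $\|\nabla_uf\|\le1$, and $f(u,\cdot)$ is $\kappa^{-1}$-strongly concave.

**Assumption 2 (Inner function).** We have $\|g(0)\|\le1$. On $\mathcal X$, $\|\nabla g\|\le1$ and $\nabla g$ is $1$-Lipschitz.

**Assumption 3 (Noise).** The noise $e(x)=g(x;\xi)-g(x)$ is continuously differentiable, with $\mathbb E\nabla e(x)=0$. For $x,x'\in\mathcal X$,
$$\mathbb E\|e(x)\|^2\le1,\qquad \mathbb E\|\nabla e(x)-\nabla e(x')\|^2\le\nu^2\|x-x'\|^2 .$$
In the *Frobenius class*, $\mathbb E\|\nabla e(x)\|_F^2\le1$. In the larger *spectral class*, $\mathbb E\|\nabla e(x)\|^2\le1$.

Affine samples have $\nu=0$. Define
$$\mathcal N(s^2)=\frac{\kappa^2}{\epsilon^2}+\frac{s^2\kappa}{\epsilon^3},\qquad b_*=\frac{C\kappa}{\epsilon^2}\log^3\frac{\kappa D}{\epsilon}.$$

**Theorem 1.** Let $0<\epsilon\le\kappa^{-1/2}$, and let $k,b\ge1$ be integers. DEFT can be run as an $(\tilde O(kD),b)$-method with $N\le Q=\tilde O(\mathcal N(s^2))$ that solves:

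1. the Frobenius class with $s^2=\nu^2+1/k$, and with $s^2=\nu^2$ if $kb\ge b_*$;
2. the spectral class with $s^2=1$, and with $s^2=\nu^2$ if $k\ge D$ or $b\ge b_*$.

**Remark 1.** The rate $\mathcal N(\nu^2+1/k)$ needs only $b=1$, including during initialization. It accesses samples through their values and their products with vectors, and never forms a Jacobian.

**Remark 2.** The bounds in [1, 8] also count noisy outer gradients, so they measure a different total. With noisy outer gradients of bounded variance, line 2 of $\mathrm{Step}$ can be carried out with polynomially many outer samples. The inner sample count and the memory bound are unchanged. We do not optimize the outer count in that setting.

## 4 Matching Lower Bounds

### 4.1 Idea of the Hard Instance

The inner map stores a random table of $K\approx Ck$ *passwords*, each scaled by about $\epsilon/\sqrt\kappa$. The outer function is a chain of about $1/\epsilon$ gates. Each gate demands a randomly chosen password, and the choice is hidden until the previous gate has been opened.

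A method with $kD$ bits cannot remember most of the table, so at most gates it must estimate a password again. When the noise is spread over $K$ columns, this costs about $\kappa/(K\epsilon^2)$ samples per gate.

The proof has two difficulties. The objective must be smooth, fit in the unit ball, and have no stationary point before the last gate. Also, the outer function itself depends on the passwords, so we must control what its gradients reveal.

### 4.2 Complexity Analysis

**Theorem 2.** Let $\epsilon\le c\kappa^{-1/2}$ and $D\ge C\kappa\epsilon^{-2}\log(kQ/\epsilon)$. Consider a $(kD,b)$-method with budgets $Q$ and $N$.

1. If it solves either class, then $N\ge c\kappa^2/\epsilon^2$.
2. If it solves the Frobenius class and $b\le c(\nu^2+1/k)\kappa/\epsilon^2$, then $N\ge c\,\mathcal N(\nu^2+1/k)$.
3. If it solves the spectral class, $k\le cD$ and $b\le c\kappa/\epsilon^2$, then $N\ge c\,\mathcal N(1)$.

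For $\nu=0$, all the hard instances have affine samples with Gaussian noise.

**Remark 3.** Theorems 1 and 2 give the table in the introduction. For $b=1$ and any $\nu$, they give the rate $\tilde\Theta(\mathcal N(\nu^2+1/k))$ in the Frobenius class. If the condition on $b$ in part 2 fails at $b=1$, then part 1 already gives this rate.

**Remark 4.** Extra outer queries do not compensate for missing memory, since $Q$ may be exponential in $D\epsilon^2/\kappa$. Nor does the batch size help gradually. For $\nu=0$ in the Frobenius class, it leaves the rate unchanged until $kb$ reaches $\kappa/\epsilon^2$, up to logarithms, and then removes the $\epsilon^{-3}$ term.

## 5 Conclusion

We determined how memory, batch size and inner samples trade against each other in compositional minimax optimization. Under Frobenius noise, $k$ stored vectors divide the $\epsilon^{-3}$ term by $k$, until either the curvature of the noise or the statistical term takes over. Under spectral noise with affine samples, a full Jacobian such as the one NSTORM keeps is essentially the least memory that improves the small-batch rate.

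Two questions remain. For $\nu>0$, we do not show that the $\nu^2$ term is necessary at batch sizes beyond those in Theorem 2. Our lower bounds are also worst-case over outer functions given by an oracle, so a particular outer function may be easier.

## Appendix A. Useful Lemmas

**Lemma 1.** The function $F(u)=\max_yf(u,y)$ has gradient $\nabla_uf(u,y^*(u))$, which is $(1+\kappa)$-Lipschitz. The functions $F+\frac12\|\cdot\|^2$ and $\Phi+\|\cdot\|^2$ are convex. Moreover, $\|\nabla\Phi\|\le1$ and $\nabla\Phi$ is $2\kappa$-Lipschitz.

*Proof.* The first statement is [23, Lemma 4.3]. The function $F+\frac12\|\cdot\|^2$ is a maximum of convex functions. Assumption 2 then gives
$$\Phi(x')-\Phi(x)\ge\langle\nabla F(g(x)),g(x')-g(x)\rangle-\tfrac12\|x'-x\|^2\ge\langle\nabla\Phi(x),x'-x\rangle-\|x'-x\|^2 .$$
The rest follows from the chain rule. ∎

The next proof adapts the symmetrization proof of the $M^*$ bound in [24].

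**Lemma 2 (Deflation).** Let $A$ be a random symmetric matrix and $\sigma$ an independent uniform sign vector. Let $U$ be the span of $k$ independent copies $a_1,\dots,a_k$ of $a=A\sigma$. Then
$$\mathbb E_U\sup_{h\perp U,\ \|h\|\le1}\mathbb E_A\|Ah\|\le3\sqrt{\mathbb E\|A\|_F^2/k}.$$

*Proof.* Khintchine's inequality gives $\mathbb E\|Ah\|\le\sqrt2\,\mathbb E|\langle a,h\rangle|$. If $h\perp U$, then every $\langle a_i,h\rangle$ is zero. So the supremum is at most
$$\sqrt2\sup_{\|h\|\le1}\Big(\mathbb E|\langle a,h\rangle|-\frac1k\sum_i|\langle a_i,h\rangle|\Big).$$
By symmetrization and contraction, its expectation is at most $\frac{2\sqrt2}{k}\mathbb E\|\sum_i\pm a_i\|$, with independent signs. This is at most $2\sqrt{2\mathbb E\|a\|^2/k}$, and $\mathbb E\|a\|^2=\mathbb E\|A\|_F^2$. ∎

Fix a tolerance $\tau\in(0,1)$ and a bound $S$ on the number of tracker queries. Put $L=\lceil C\log(2SD/\tau)\rceil$. Given $s_0\in[0,1]$, put $s^2=s_0^2+\nu^2$.

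In (2), take $m$ to be the least power of two that is at least $\max\{1,2^{28}L^4s^2\|h\|^2/\tau^2\}$. Since $\|h\|^2\le8$, at most $L$ values of $m$ can occur. We call them *scales*.

Let $Z=H(\xi)-H$, and let $\bar Z_m$ be the mean of $m$ fresh copies of $Z$. Call $(P,\hat H)$ *$s_0$-good* if
$$\|(\hat H-H)P\|\le\frac{\tau}{100L},\qquad \mathbb E\|\bar Z_mh\|\le\frac{600Ls_0\|h\|}{\sqrt m}\quad\text{for all scales $m$ and all }h\in\ker P. \tag{3}$$

**Lemma 3.** In each of the following cases, $\tilde O(\tau^{-2})$ samples give an $s_0$-good pair with probability at least $0.97$, and one slot remains free.

- (a) Either class: $s_0=1$, with no storage.
- (b) Frobenius class and $k\le\min\{\nu^{-2},\tau^{-2}\}$: $s_0^2=1/k$, storing $\tilde O(k)$ vectors.
- (c) Frobenius class and $k(b-1)\ge CL^2/\tau^2$: $s_0=0$, storing $O(k)$ vectors.
- (d) Spectral class: $s_0=0$, either storing a $d\times n$ matrix or using $b\ge CL^3/\tau^2$ slots.

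*Proof.* (a) Take $P=0$. Since $\|Z\|=\|\nabla e(0)\|$, we have $\mathbb E\|\bar Z_mh\|^2\le\|h\|^2/m$.

(b) For each scale $m$, apply Lemma 2 with $A$ equal to the difference of two independent $m$-sample means of $H(\xi)$. Each vector $A\sigma$ can be accumulated sample by sample. We have $\mathbb E\|A\|_F^2\le4/m$, and Jensen's inequality gives $\mathbb E\|\bar Z_mh\|\le\mathbb E\|Ah\|$.

Let $P$ project onto the sum of the resulting subspaces. By Markov's inequality and a union bound over the scales, the second part of (3) holds with probability $0.99$. This uses $\tilde O(k+ks^2/\tau^2)=\tilde O(\tau^{-2})$ samples.

Let $\hat H$ be a fresh mean of $CL^2/\tau^2$ samples, and store only its action on an orthonormal basis of the range of $P$. Chebyshev's inequality in Frobenius norm gives the first part of (3).

(c) Keep $b'=\lceil CL^2/(k\tau^2)\rceil\le b-1$ samples in the slots, and let $H_0$ be their mean. Let $H_1$ and $H_2$ be fresh means of $CL^2/\tau^2$ samples each.

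Apply Lemma 2 conditionally, with the fixed matrix $A=H_0-H_1$. All $k$ products $A\sigma$ are computed in one pass over the samples of $H_1$. Let $P'$ project onto their span, store $H_2P'$, and set
$$P=\mathrm{Id},\qquad \hat H=H_0(\mathrm{Id}-P')+H_2P'.$$
Then
$$\|\hat H-H\|\le\|A(\mathrm{Id}-P')\|+\|H_1-H\|+\|H_2-H\|.$$
By Lemma 2, the first term has expectation at most $3\mathbb E\|A\|_F/\sqrt k$. So all three expectations are arbitrarily small multiples of $\tau/L$ when $C$ is large. Markov's inequality finishes this case.

(d) Take $P=\mathrm{Id}$, and let $\hat H$ be the mean of $O(L^3/\tau^2)$ samples, kept either as a matrix or in the slots. For fixed symmetric matrices $Z_i$ of size at most $2D$, [25, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_i\pm Z_i\Big\|\le\Big(2\log(4D)\,\Big\|\sum_iZ_i^2\Big\|\Big)^{1/2}.$$
By symmetrization, $\mathbb E\|\bar Z_m\|\le C\sqrt{L/m}$. Markov's inequality gives (3). ∎

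For a sequence $(\omega_i)$, define its *variation* by
$$V=\max_{i_0<i_1<\cdots}\ \sum_l\|\omega_{i_{l+1}}-\omega_{i_l}\|^2 .$$

**Lemma 4 (Tracking).** Given an $s_0$-good pair, the tracker answers all $S$ adaptive queries within $\tau$ with probability at least $0.99$. It uses one slot, $O(L)$ further vectors, and $\tilde O\big(S+(1+s^2V)/\tau^2\big)$ samples.

*Proof.* Write the noise in $G(\omega;\xi)-G(\omega';\xi)$ as $Zh+R$. The two blocks of $R$ are
$$(\nabla e(x)-\nabla e(0))^\top(\lambda-\lambda')+(\nabla e(x)-\nabla e(x'))^\top\lambda'$$
and
$$\int_0^1\big(\nabla e(x'+t(x-x'))-\nabla e(0)\big)(x-x')\,dt .$$
Hence $\mathbb ER=0$ and $\mathbb E\|R\|^2\le4\nu^2\|h\|^2$.

The error of (2) equals $\bar Z_m(\mathrm{Id}-P)h+\bar R_m+(\hat H-H)Ph$, where $\bar R_m$ is the sample mean of $R$. The bounds (3) hold for all $h$ at once. So, conditionally on the past, the expected norm of the error is at most
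$$\frac{602Ls\|h\|}{\sqrt m}+\frac{3\tau}{100L}\le\frac{\tau}{12L}.$$
The error is therefore at most $\tau/(3L)$ with probability at least $3/4$.

Compute $O(L)$ independent copies of (2), and select one that lies within $2\tau/(3L)$ of more than half of them. By Hoeffding's inequality, with probability at least $1-1/(100S)$ more than half of the copies have error at most $\tau/(3L)$. In that case the selection is possible and has error at most $\tau/L$. Estimate $G(\omega_0)$ in the same way, using means of $CL^2/\tau^2$ samples.

Each answer is a sum of at most $L$ such estimates, so its error is at most $\tau$. Only the queries and answers with indices $i,i^-,(i^-)^-,\dots,0$ need to be stored, because $(i+1)^-$ is among them.

Intervals $[i^-,i]$ of equal length have disjoint interiors, and at most $L$ lengths occur. Thus $\sum_i\|\omega_i-\omega_{i^-}\|^2\le LV$, which gives the sample count. ∎

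## Appendix B. Proof of Theorem 1

We work on the event that all tracker answers are accurate. We first use exact arithmetic and treat rounding at the end.

Put $\delta=\kappa\tau^2$. For a center $\bar x$, let $\varphi(x)=\Phi(x)+3\|x-\bar x\|^2$. Let $x^*$ minimize $\varphi$ over $\mathcal X$, and put $\Gamma(x)=\varphi(x)-\varphi(x^*)$. By Lemma 1, $\varphi$ is convex. The optimality of $x^*$ gives
$$\Gamma(x)\ge\Phi(x)-\Phi(x^*)-\langle\nabla\Phi(x^*),x-x^*\rangle+3\|x-x^*\|^2\ge2\|x-x^*\|^2. \tag{4}$$

The next lemma treats a gradient taken at a shifted point as an inexact oracle, in the sense of [26].

**Lemma 5.** If $x^+=\mathrm{Step}(x,\bar x)$, then for every $x'\in\mathcal X$,
$$\varphi(x^+)+4\kappa\|x'-x^+\|^2\le\varphi(x')+4\kappa\|x'-x\|^2+7\delta. \tag{5}$$
In an epoch started at $x_0$,
$$\sum_{i=1}^I\Gamma(x_i)\le2\kappa\Gamma(x_0)+7I\delta,\qquad\Gamma(\mathrm{Epoch}(x_0,\bar x))\le\tfrac12\Gamma(x_0)+7\delta. \tag{6}$$

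*Proof.* We have $\|u-g(x)\|\le\tau$ and $\|v-\nabla g(x)^\top\nabla F(u)\|\le2\sqrt\delta$. With $\Delta=x'-x$, it follows that
$$\|g(x')-u\|^2\le2\|\Delta\|^2+2\tau^2,\qquad|\langle\nabla F(u),g(x')-g(x)\rangle-\langle v,\Delta\rangle|\le\|\Delta\|^2+2\delta .$$
By Lemma 1, the quantity $F(g(x'))-F(u)-\langle\nabla F(u),g(x')-u\rangle$ lies between $-\frac12\|g(x')-u\|^2$ and $\kappa\|g(x')-u\|^2$.

Set $a_0=F(u)+\langle\nabla F(u),g(x)-u\rangle+3\|x-\bar x\|^2$ and $\tilde v=v+6(x-\bar x)$. Since $2\kappa+4\le4\kappa$, these estimates give
$$-3\delta\le\varphi(x')-a_0-\langle\tilde v,\Delta\rangle\le4\kappa\|\Delta\|^2+4\delta .$$

The point $x^+$ minimizes $\langle\tilde v,\cdot-x\rangle+4\kappa\|\cdot-x\|^2$ over $\mathcal X$. The value of this function at $x'$ exceeds its minimum by at least $4\kappa\|x'-x^+\|^2$. Using the upper bound at $x^+$ and the lower bound at $x'$ gives (5).

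For (6), sum (5) with $x'=x^*$, and use (4) and the convexity of $\varphi$. ∎

**Lemma 6.** Let $\omega(x)=(x,\nabla F(g(x))/\sqrt\kappa)$. Then $\|\omega(x)-\omega(x^*)\|^2\le10\,\Gamma(x)$.

*Proof.* The function $\tilde F=F+\frac12\|\cdot\|^2$ is convex with a $2\kappa$-Lipschitz gradient. By Assumption 2, its Bregman divergence at $g(x)$, based at $g(x^*)$, is at most
$$\Phi(x)-\Phi(x^*)-\langle\nabla\Phi(x^*),x-x^*\rangle+\|x-x^*\|^2\le\Gamma(x).$$
Cocoercivity gives $\|\nabla\tilde F(g(x))-\nabla\tilde F(g(x^*))\|^2\le4\kappa\Gamma(x)$. With (4), this yields $\|\nabla F(g(x))-\nabla F(g(x^*))\|^2\le9\kappa\Gamma(x)$, and the claim follows. ∎

**Progress in Phase 1.** Here $\delta=\delta_1$. For the analysis, continue the phase for all $T$ epochs. Let $\Gamma_t$ be $\Gamma(\bar x_t)$ for the center $\bar x_t$. By (6),
$$\Phi(\bar x_{t+1})\le\varphi(\bar x_{t+1})\le\Phi(\bar x_t)-\Gamma_t/2+7\delta_1 .$$
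Since $\Phi(0)-\min\Phi\le1$, we get $\sum_{t<T}\Gamma_t\le30$. Hence $\Gamma_{t^*}\le300\delta_1$ with probability at least $0.9$.

**Cost of Phase 1.** Let $\omega_i$ be the second query of the step taken at $x_i$. It lies within $3\sqrt\delta$ of $\omega(x_i)$. In epoch $t$, Lemma 6 gives
$$\|\omega_i-\omega(\bar x_t)\|^2\le C(\Gamma(x_i)+\Gamma_t+\delta_1),\qquad\|\omega(\bar x_{t+1})-\omega(\bar x_t)\|^2\le C(\Gamma_t+\delta_1).$$

By (6), the first quantities sum to $O(\kappa)$ over the whole phase. The second quantities sum to $O(1)$, so the path $(\omega(\bar x_t))_t$ has length $O(\sqrt T)=O(1/\epsilon)$. This path has bounded diameter, so its variation is also $O(1/\epsilon)$.

For any two sequences, $V(a+a')\le2V(a)+8\sum_i\|a_i'\|^2$. Therefore $(\omega_i)$ has variation $O(1/\epsilon+\kappa)$. Inserting the first query of each step only repeats entries in each of the two blocks, apart from the initial $\lambda=0$. So the full query sequence obeys the same bound.

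There are $S=O(\kappa/\epsilon^2)$ queries, and $\tau^{-2}=O(\kappa/\epsilon^2)$. By Lemmas 3 and 4, the phase uses
$$\tilde O\Big(\frac\kappa{\epsilon^2}\big(1+s^2(\kappa+1/\epsilon)\big)\Big)=\tilde O(\mathcal N(s^2))$$
samples.

The four cases of Lemma 3 give the four values of $s^2$ in the theorem. In case (b), first reduce $k$ to at most $\min\{\nu^{-2},1/\epsilon\}$, which changes $\mathcal N(\nu^2+1/k)$ by at most a constant factor. If $kb\ge b_*$ and $b=1$, then $k\ge1/\epsilon$, and case (b) already suffices.

**Phase 2.** Here $\delta=\delta_1/\kappa$. By (6), every epoch starts with $\Gamma=O(\delta_1)$, and the last one ends at a point $x$ with $\Gamma(x)\le314\delta_1/\kappa$. By (6) and Lemma 6, the queries have variation $O(1+\kappa\delta_1\log\kappa)=\tilde O(1)$. So this phase uses $\tilde O(\kappa^2/\epsilon^2)$ samples.

Let $x^+$ be the output. Inequality (5) with $x'=x$ gives $\kappa\|x^+-x\|\le9\sqrt{\delta_1}$. By (4), $\|x-\bar x\|=O(\sqrt{\delta_1})$. We also have $\|v-\nabla\Phi(x)\|\le4\sqrt{\delta_1}$. The optimality condition of the projection gives
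$$\nabla\Phi(x^+)-v-6(x-\bar x)-8\kappa(x^+-x)\in\nabla\Phi(x^+)+N_{\mathcal X}(x^+).$$
By Lemma 1, the left side has norm $O(\sqrt{\delta_1})$. This is at most $\epsilon$ when the constant in $\delta_1$ is small.

**Outer calls.** Projected gradient ascent converges linearly, so each step needs $\tilde O(\kappa)$ outer calls. The total is $\tilde O(\kappa^2/\epsilon^2)$.

**Finite precision.** We may assume $k\le b_*$. Round every stored vector to a grid of mesh $(\epsilon/\kappa D)^C$, and project a stored point back onto its feasible set when it is used.

Projectors are not stored. Each subspace is defined as the span of the rounded vectors, and its orthonormal basis is recomputed within a step. In Lemma 2, the terms $|\langle a_i,h\rangle|$ are then at most the rounding error, instead of zero.

Rounding errors in running sums add up over polynomially many terms. The ascent step is a contraction. Since $\varphi$ is $O(1)$-Lipschitz, moving an iterate by $r$ changes (5) by $O(\kappa r)$. For large $C$, all these errors are negligible compared with $\tau/L$ and $\delta$, and they affect only the constants.

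By Chebyshev's inequality and a union bound, with probability $0.99$ all stored quantities are polynomially bounded in $\kappa D/\epsilon$. Each vector then takes $\tilde O(D)$ bits. The method halts if this bound or a call budget is exceeded. The total failure probability is below $1/3$. ∎

## Appendix C. Proof of Theorem 2

Notation introduced in this appendix is local to it.

### C.1 The statistical term

Take $\mathcal X=\mathcal Y=[-1,1]$, $f(u,y)=uy/2-y^2/(2\kappa)$ and $g(x;\xi)=x-\xi$, where $\xi$ is Gaussian with variance $1$ and mean $\pm5\epsilon/\kappa$. Any $\epsilon$-stationary point lies within $4\epsilon/\kappa$ of the mean, and so identifies its sign. Pinsker's inequality gives $N\ge c\kappa^2/\epsilon^2$. This proves part 1.

### C.2 The hard instance

We will fix small absolute constants $c_0,c_1,c_2$, in that order. Put
$$\beta=\eta^2=\frac{\epsilon}{c_0c_2},\qquad T=\Big\lfloor\frac1{2\beta}\Big\rfloor,\qquad\gamma=\frac{\beta}{\sqrt{c_0\kappa}},\qquad p=\lfloor D/4\rfloor,\qquad K=\lceil Ck\rceil .$$
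The hypothesis on $\epsilon$ makes $\beta\sqrt\kappa$ and $\gamma$ as small as we need.

Fix smooth functions $\alpha:\mathbb R\to[0,\pi/2]$ and $\psi,\chi:\mathbb R\to[0,1]$ such that:

- $\alpha=0$ on $(-\infty,\frac14]$ and $\alpha=\pi/2$ on $[\frac12,\infty)$;
- $\psi=0$ on $(-\infty,\frac1{16}]$ and $\psi=1$ on $[\frac18,\infty)$;
- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$.

The map $\Lambda(q)=\chi(\|q\|^2)q$ is the identity on the unit ball and has norm at most $2$. Its first two derivatives are bounded by absolute constants. Define $\ell$ by $\ell(0)=0$ and $\ell'(\theta)=(|\theta|-\eta)_+$.

**The table.** Let $W$ have independent columns $w_1,\dots,w_K\sim N(0,\mathrm{Id}_p/p)$. These are the passwords. We use one of two systems of addresses $a_j$ and features $\phi$.

- *Affine, when $K\le p$.* The $a_j$ are the standard basis of $\mathbb R^K$, and $\phi(v)=v$.
- *Curved.* The $a_j$ are $\frac12$-separated points of the unit ball of $\mathbb R^p$, which exist because $K\le2^p$. The features $\phi_j(v)=\chi(100\|v-a_j\|^2)$ have disjoint supports.

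Put $w(v)=W\phi(v)$, so that $w(a_j)=w_j$. Call $W$ *regular* if $\frac34\le\|w_j\|^2\le4$ for all $j$ and, in the affine case, $\|W\|\le3$. Gaussian concentration shows that $W$ is regular with probability at least $0.99$. For regular $W$, on the unit ball we have $\|w(v)\|\le3$, and both $w$ and $\nabla w$ are $C$-Lipschitz.

**The chain.** Independently draw uniform unit vectors $r_1,\dots,r_T\in\mathbb R^{\lfloor p/T\rfloor}$ and uniform indices $j_0,\dots,j_T\in[K]$. Write
$$x=(\eta q_1,\dots,\eta q_T,\ v/2,\ \beta z),\qquad \mathcal X=\{x:\ \|q_t\|\le1\text{ for all }t,\ \|v\|\le1,\ \|z\|\le4\},$$
where $z\in\mathbb R^p$. Then $\mathcal X$ lies in the unit ball. Let $\mathcal Y$ be the unit ball of $\mathbb R^p$.

Put $\theta_t=\langle r_t,\Lambda(q_t)\rangle$, $\alpha_t=\alpha(\theta_t)$ and $\alpha_0=\pi/2$. Define
$$\rho_t=\sin^2\alpha_t\prod_{i>t}\cos^2\alpha_i,\qquad\bar v=\sum_{t=0}^T\rho_ta_{j_t}.$$
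The weights $\rho_t$ sum to one and select the last active coordinate of the chain, much as the smoothed indicator in [11] does. Let
$$\Psi=-\sum_{t=1}^T\ell(\theta_t)+\sqrt{1+\|v-\bar v\|^2}-c_1\beta\sum_{t=0}^{T-1}\rho_t\,\psi\big(\langle w_{j_t},\Lambda(z/4)\rangle\big)\arctan\frac{\theta_{t+1}}\eta .$$
The first sum is a slope that is flat near zero. The second term moves $v$ to the current address. The last sum pushes the next coordinate off the flat region once $z$ contains the right password.

**The problem.** For a noise level $\sigma>0$, set
$$g(x;\xi)=\big(x/2,\ (\gamma W+\sigma\xi)\phi(v)\big),$$
where $\xi$ is a $p\times K$ matrix with independent $N(0,1/p)$ entries. For $u=(u',u'')$, read $(q,v,z)$ from $x=2u'$ and set
$$f(u,y)=c_0\big(\beta\Psi+\langle y,\gamma z-u''\rangle\big)-\frac{\|y\|^2}{2\kappa}.$$
A quadratic coupling with a similar $\sqrt\kappa$ scaling is used in [12]. All dimensions are at most $D$.

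For regular $W$ and $x\in\mathcal X$, the unconstrained maximizer $y=\kappa c_0\gamma(z-w(v))$ lies in $\mathcal Y$. Hence
$$\Phi(x)=c_0\beta\Big(\Psi+\frac\beta2\|z-w(v)\|^2\Big). \tag{7}$$

**Lemma 7.** Let $W$ be regular, $c_1\le1$, and $c_0$ small enough. Then Assumptions 1 and 2 hold. Assumption 3 holds in each of the following cases:

- affine addresses and $\sigma^2=1/(4K)$, in the Frobenius class;
- affine addresses and $\sigma=c$, in the spectral class;
- curved addresses and $\sigma=c\nu$, in the Frobenius class.

*Proof.* We differentiate along an arbitrary unit-speed line in $x\in\mathbb R^n$. Since $\sum_t\|\dot q_t\|^2\le1/\beta$,
$$\|\dot\theta\|^2+\|\ddot\theta\|_1+\|\dot\alpha\|^2+\|\ddot\alpha\|_1\le C/\beta .$$

Define unit vectors by $E_0=1$ and $E_t=(E_{t-1}\cos\alpha_t,\ \sin\alpha_t)$. The $\rho_t$ are the squared coordinates of $E_T$. Differentiating and using Cauchy–Schwarz gives
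$$\|\dot E_t\|^2\le\|\dot E_{t-1}\|^2+\dot\alpha_t^2,\qquad\|\ddot E_t\|\le\big(\|\ddot E_{t-1}\|^2+4\dot\alpha_t^2\|\dot E_{t-1}\|^2\big)^{1/2}+\dot\alpha_t^2+|\ddot\alpha_t| .$$
By induction, $\|\dot E_T\|\le\|\dot\alpha\|$ and $\|\ddot E_T\|\le3\|\dot\alpha\|^2+\|\ddot\alpha\|_1$. Therefore
$$\sum_t|\dot\rho_t|\le2\|\dot\alpha\|\le C/\eta,\qquad\sum_t|\ddot\rho_t|\le C/\beta. \tag{8}$$

Since $T\le1/\beta$, the first two terms of $\Psi$ have first derivatives, and almost everywhere second derivatives, at most $C/\beta$ in absolute value. Each product $\psi(\cdot)\arctan(\cdot)$ is bounded, with first derivative $O(1/\beta)$ and second derivative $O(1/\beta^2)$. By (8), the last term of $\Psi$ also has both derivatives $O(1/\beta)$.

So $\beta\Psi$ has a $C$-bounded, $C$-Lipschitz gradient. The bilinear term of $f$ has norm $O(\sqrt{c_0})$, and $1/\kappa\le\frac12$. This gives Assumption 1. Assumption 2 holds because $\gamma$ is small.

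For the noise, $\mathbb E\|\xi B\|_F^2=\|B\|_F^2$ for every fixed matrix $B$. In the affine case $\nabla e$ is constant in $x$, with $\mathbb E\|\nabla e\|_F^2=4\sigma^2K$ and $\mathbb E\|\nabla e\|^2\le C\sigma^2$. In the curved case at most one feature is nonzero at each point. Thus $\mathbb E\|\nabla e\|_F^2\le C\sigma^2$ and $\mathbb E\|\nabla e(x)-\nabla e(x')\|_F^2\le C\sigma^2\|x-x'\|^2$. In both cases $\mathbb E\|e\|^2\le\sigma^2$. ∎

**Lemma 8.** For regular $W$ and suitable $c_1,c_2$, every $\epsilon$-stationary point has $\theta_T\ge\frac12$.

*Proof.* At such a point, the derivative of the bracket in (7) along $x'-x$ is at least $-c_2\|x'-x\|$ for every $x'\in\mathcal X$. Put $d_z=\|z-w(v)\|$ and $d_v=\|v-\bar v\|$. We use three choices of $x'$.

First, replace $z$ by $w(v)$. This gives $-\beta d_z^2+Cc_1\beta d_z\ge-c_2\beta d_z$, so $d_z\le c_2+Cc_1$.

Second, replace $v$ by $\bar v$. This gives $-d_v^2/\sqrt5+C\beta d_v\ge-c_2d_v/2$, so $d_v\le C(c_2+\beta)$.

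Third, suppose that $\theta_i<\frac12$, and replace $q_i$ by $r_i$. This move has length at most $2\eta$ and increases $\theta_i$ at rate at least $\frac12$. Hence
$$-4c_2\eta\le\frac{\partial\Psi}{\partial\theta_i}=-\ell'(\theta_i)-\frac{c_1\eta\,\rho_{i-1}\,\psi(\langle w_{j_{i-1}},z/4\rangle)}{1+(\theta_i/\eta)^2}+R_i. \tag{9}$$
Here $R_i$ collects the terms that differentiate the weights. It vanishes unless $\theta_i\in(\frac14,\frac12)$. The first inequality in (8) gives $\sum_t|\partial\rho_t/\partial\theta_i|\le C$, so $|R_i|\le C(d_v+\beta)$.

Choose $c_1$ small, then $c_2<c_1/20$ small, and recall that $\beta$ is small. If $\theta_i\in(\frac14,\frac12)$, then $\ell'(\theta_i)\ge\frac18$, which contradicts (9). If $\theta_i\le\frac14$, then (9) gives $\ell'(\theta_i)\le\eta$. So every $i$ has either $\theta_i\ge\frac12$ or $|\theta_i|\le2\eta$.

Suppose that $\theta_T<\frac12$. Let $t$ be the last index with $\theta_t\ge\frac12$, or $t=0$ if there is none. Then $\rho_t=1$ and $\bar v=a_{j_t}$, so
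$$\|z-w_{j_t}\|\le d_z+Cd_v\le\tfrac18 .$$
It follows that $\langle w_{j_t},z/4\rangle\ge\frac18$, where $\psi=1$. Now (9) with $i=t+1$ gives $-4c_2\eta\le-c_1\eta/5$, a contradiction. ∎

### C.3 Most gates need fresh samples

Let $m=\lfloor2^{-15}\sigma^2/\gamma^2\rfloor$, and assume $b\le m$ and $b\le\kappa/\epsilon^2$. Draw the sequence of inner samples in advance. Say that an outer query *hits* $j$ if $\langle w_j,\Lambda(z/4)\rangle>\frac1{16}$. The answer to a query depends on $W$ only through the indices that it hits and the corresponding passwords.

Obtain $f_t$ from $f$ by deleting $\ell(\theta_i)$ and setting $\alpha_i=0$ for all $i>t$. It has two properties.

- The functions $f$ and $f_t$ have the same value and gradient wherever $|\theta_i|\le\eta$ for all $i>t$.
- The function $f_t$ does not involve $j_i$ for $i>t$ or $r_i$ for $i>t+1$. Its answer to a query involves $r_{t+1}$ only if the query hits $j_t$.

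The *ideal run* starts in stage $0$. In stage $t$ it answers outer queries with $f_t$. If $t<T$, it moves to stage $t+1$ after answering a query that hits $j_t$.

**Lemma 9.** With probability at least $0.99$, the real and ideal runs coincide, and the output has $\theta_T\le\eta$ unless stage $T$ is reached.

*Proof.* This is the random-direction argument of [10]. Treat the output as a final query. The ideal run, up to and including the choice of the query that ends stage $i-1$, is determined by variables independent of $r_i$.

For each fixed step, the probability that it makes a query in a stage below $i$ with $|\theta_i|>\eta$ is therefore at most $2\exp(-\lfloor p/T\rfloor\eta^2/8)$. We have $\lfloor p/T\rfloor\eta^2\ge cD\epsilon^2$. A union bound over the $T(Q+1)$ pairs of an index and a step, together with the first property of $f_t$, proves the claim. ∎

Call a stage *cheap* if the ideal run completes it while drawing at most $m$ samples during it.

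**Lemma 10.** Each stage $t<T$ is cheap with probability at most $1/12$.

*Proof.* A *configuration* $\mathsf c$ consists of the state, the step counter, the number of samples drawn so far, and the indices of the samples in the slots. There are at most $2^{kD}(Q+1)^{b+2}$ configurations.

For a configuration $\mathsf c$ and an index $j\in[K]$, run the method from $\mathsf c$ against $f_t$, with $j_t$ replaced by $j$. Stop when it hits $j$, asks for an $(m+1)$-st new sample, or halts. Let $J(\mathsf c)$ be the set of those $j$ whose own run hits $j$.

The index $j_t$ is independent of the sets $J(\mathsf c)$ and of the configuration in which the ideal run enters stage $t$, taken jointly. The stage is cheap only if $j_t$ belongs to the set of that configuration. So it suffices to show that, with probability $0.99$,
$$|J(\mathsf c)|<h:=\lceil K/16\rceil\quad\text{for every }\mathsf c .$$

*What the samples reveal.* Fix $\mathsf c$. All its $K$ runs use one fixed set of at most $b+m\le2m$ samples. Condition on these samples, the seed, all the $r_i$, and $j_0,\dots,j_{t-1}$. The passwords are then independent Gaussians, with means $\mu_j$ and covariances at most $\mathrm{Id}_p/p$.

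Unconditionally, $\mu_j\sim N(0,\vartheta\,\mathrm{Id}_p/p)$ with $\vartheta\le2m\gamma^2/\sigma^2\le2^{-14}$. At most $(Q+1)^{b+1}$ sample sets arise as $\mathsf c$ varies. So, except with probability
$$K(Q+1)^{b+1}e^{-p/2}\le0.005,$$
we have $\|\mu_j\|\le\frac1{64}$ for every $j$ and every $\mathsf c$. When $\|\mu_j\|\le\frac1{64}$, a fixed query hits $j$ with conditional probability at most $e^{-p/2^{13}}$, because $\|\Lambda\|\le2$.

*What the outer oracle reveals.* Keep $\mathsf c$ and the conditioning fixed, and suppose that all its means satisfy $\|\mu_j\|\le\frac1{64}$. Concatenate the $K$ runs into one sequence of at most $KQ$ queries.

If $|J(\mathsf c)|\ge h$, then at least $h$ distinct indices are hit. List the first $h$ of them as $n_1,\dots,n_h$, breaking ties by index. Let $i_1\le\dots\le i_h$ be the positions of their first hits. There are at most $(K^2Q)^h$ possible lists.

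Fix a list. Simulate the sequence, treating at position $i$ every password as zero except the $w_{n_l}$ with $i_l\le i$. In this simulation, query $i_l$ is a function of $w_{n_1},\dots,w_{n_{l-1}}$. By conditional independence, the probability that query $i_l$ hits $n_l$ for every $l$ is at most $e^{-hp/2^{13}}$.

If the list is the true one, the simulated and true queries agree through position $i_h$. Therefore $|J(\mathsf c)|\ge h$ has conditional probability at most $(K^2Qe^{-p/2^{13}})^h$.

*What the memory reveals.* A union bound over configurations bounds the remaining failure probability by
$$2^{kD}(Q+1)^{b+2}\big(K^2Qe^{-p/2^{13}}\big)^h .$$
The hypothesis on $D$ gives $K^2Q\le e^{p/2^{14}}$ and $(Q+1)^{b+2}\le e^D$. The bound is thus at most $\exp(2kD-Kp/2^{18})$. This is below $0.005$ when the constant in $K=\lceil Ck\rceil$ is large. ∎

### C.4 Completion of the proof

Suppose that $N\le mT/2$. If stage $T$ is reached, then at least $T/2$ stages are cheap. By Lemma 10 and Markov's inequality, this has probability at most $1/6$. By Lemma 9, the output has $\theta_T\ge\frac12$ with probability at most $1/6+0.01$.

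On the other hand, Lemmas 7 and 8 show that a method that solves the class has $\theta_T\ge\frac12$ with probability at least $0.99\cdot\frac23$. This is a contradiction. Hence, whenever $b\le c\sigma^2\kappa/\epsilon^2$,
$$N>\frac{mT}2\ge\frac{c\,\sigma^2\kappa}{\epsilon^3}. \tag{10}$$

For part 3, the condition $k\le cD$ ensures $K\le p$. Use affine addresses with $\sigma=c$.

For part 2 there are three cases.

- If $\nu^2\ge1/k$, use curved addresses with $\sigma=c\nu$.
- If $\nu^2<1/k$ and $K\le p$, use affine addresses with $\sigma^2=1/(4K)$.
- Otherwise $\nu^2+1/k\le C/D\le\epsilon$, and part 1 alone gives the claim.

In the first two cases $\sigma^2\ge c(\nu^2+1/k)$. Combining (10) with part 1 proves the theorem. ∎
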